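\documentclass[onecolumn,11pt]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,hyperref}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bx}{{\bm x}}
\newcommand{\by}{{\bm y}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{Universal classical-quantum channel resolvability beyond the random-coding exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Matsuura, Hayashi, and Hsieh showed that one sequence of constant-composition codebooks attains the random-coding exponent of channel resolvability for all classical-quantum channels, and asked whether this exponent is optimal. We show that it is not. For every distribution $P$ of full support on a finite alphabet and every rate $R>0$, there are channel-independent codebooks (uniformly sampled multisets) that attain both the random-coding exponent and a second exponent of expurgated type. For every finite-dimensional channel whose outputs are not mutually orthogonal, the second exponent is strictly larger on an interval of rates ending at $H(P)$. At any fixed rate it diverges as the channel approaches a constant full-rank channel, whereas the first never exceeds $R/2$.

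We also determine the least rate at which the output of the uniform constant-composition input can be reproduced with zero error for all channels of output dimension $d$. It is an explicit integral, dictated by divisibility, and is at most $11/6$ nats for qubits whatever the input alphabet. Below this rate, zero error is impossible for almost every channel, even with channel-dependent codebooks. The codebooks are obtained non-constructively from the representation theory of the permutation group and the reverse Minkowski theorem.
\end{abstract}
\maketitle

\section{Introduction}
A universal code is fixed before the channel is known, and one asks how much performance it can still guarantee. In resolvability coding~\cite{HV}, the code is a list of input strings. Sending a uniformly chosen member of the list should produce almost the same output as a prescribed input distribution. We study this task for classical-quantum (c-q) channels when the prescribed input is uniform on a type class.

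Matsuura, Hayashi, and Hsieh~\cite[Theorem 2]{MHH} proved that codebooks coming from expanding Schreier graphs attain, for all c-q channels at once, the trace-distance exponent
\begin{equation}
E_{\rm rc}(R)=\max_{\alpha\in[1,2]}\frac{\alpha-1}{\alpha}\bigl(R-\breve I_\alpha\bigr),\label{eq:Erc}
\end{equation}
where $\breve I_\alpha$ is the sandwiched Augustin information. They left its optimality open. Equation~\eqref{eq:Erc} is the exponent that Cheng and Gao~\cite{CG} obtained for random constant-composition codebooks. Bounds of this form are exact for random codebooks over classical channels~\cite{YC}, and for i.i.d.\ random codebooks over c-q channels~\cite{CGLQ}. An improvement therefore calls for different codebooks.

Two lines of classical work are closest to ours. He, Pradhan, and Winter~\cite{HPW} beat random coding for an i.i.d.\ target on noiseless channels, and on noisy channels at high rates. They also found that the answer depends on whether the target probabilities are rational. For additive noise and a uniform target, the error of a linear code is controlled by its dual weight distribution, so that the absence of light dual codewords helps~\cite{DDRT,PB}. A type class has no linear structure, however, and a general c-q channel has no additive symmetry.

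In this paper, we carry the second idea over to type classes, with Young diagrams in the place of dual weights. Our codebooks are designs in the spirit of Delsarte~\cite{Del}: they have no component in the small nontrivial representations of the permutation group, and controlled components in the others. This gives a universal exponent that is never below Eq.~\eqref{eq:Erc} (Theorem~\ref{thm:main}). It is strictly larger at rates close enough to $H(P)$, unless the outputs are mutually orthogonal (Corollary~\ref{cor:strict}). The same construction, with a matching converse, gives the exact rate at which the error can be made zero for all channels of a given output dimension (Theorem~\ref{thm:zero}).

The main difficulty is the existence of the designs. The theorem of Kuperberg, Lovett, and Peled~\cite{KLP} gives a size polynomial in the number of constraints, which would cost a constant factor in the rate. We obtain a nearly linear size, subject to divisibility and with repeated codewords allowed, from the reverse Minkowski theorem of Regev and Stephens-Davidowitz~\cite{RSD}.

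Section~\ref{sec:prelim} collects the tools. Section~\ref{sec:exponent} isolates the required property of a codebook and derives the exponent from it, and Sec.~\ref{sec:construction} shows that such codebooks exist. Section~\ref{sec:zero} treats zero error.

\section{Notations and preliminaries}\label{sec:prelim}
Logarithms are natural. Fix a distribution $P$ of full support on $\cX=\{1,\dots,q\}$, $q\ge2$, and types $P_n\to P$. Let $\cT=\cT_{P_n}\subset\cX^n$ be the type class and $N=|\cT|\le q^n$. The space $\RR^{\cT}$ has the orthonormal basis $\{e_\bx\}$. The uniform probability vector is $u$, and $\EE_uf=\langle u,f\rangle$. For $Y\subseteq\cT$, we regard $\RR^Y$ and $\ZZ^Y$ as sets of vectors supported on $Y$. Throughout, $n$ is sufficiently large, and $a\lesssim b$ means $a\le n^Cb$ with $C$ depending only on $q$.

A c-q channel $W$ maps each $x\in\cX$ to a state $W(x)$ of arbitrary finite dimension. As in Ref.~\cite{MHH}, a codebook $\cM$ is a multiset of strings, and $|\cM|$ counts multiplicities. With $p_\cM$ the law of a uniformly chosen member, we put
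\begin{equation}
\nu=p_\cM-u,\qquad \Delta(\cM,W)=\Bigl\|\sum_{\bx}\nu(\bx)W^{\otimes n}(\bx)\Bigr\|_1 .
\end{equation}
A sequence $\{\cM_n\}$ has rate $R$ if $n^{-1}\log|\cM_n|\to R$. Its exponent for $W$ is $\liminf_n-n^{-1}\log\Delta(\cM_n,W)$.

\subsection{Schur-Weyl duality and type theory}
Let $Y_n^k$ be the set of Young diagrams with $n$ boxes and at most $k$ rows. Write $(\mathbb C^q)^{\otimes n}=\bigoplus_{\lambda\in Y_n^q}\mathcal U_\lambda\otimes\mathcal V_\lambda$, where $S_n$ acts irreducibly on $\mathcal V_\lambda$, and let $\Pi_\lambda$ project onto the summand $\lambda$. Put
\[
d_\lambda=\dim\mathcal V_\lambda,\qquad h_\lambda=e^{nH(\lambda/n)},\qquad \omega=(n+q)^{q^2}.
\]
We use the standard estimates~\cite{Hay}
\begin{gather}
\sum_\lambda\dim\mathcal U_\lambda\le\omega,\qquad h_\lambda/\omega\le d_\lambda\le h_\lambda,\qquad N\ge e^{nH(P_n)}/\omega,\\
\tr[\Gamma^{\otimes n}\Pi_\lambda]\le\omega h_\lambda\prod_i\gamma_i^{\lambda_i},\label{eq:schur}
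\end{gather}
where $\Gamma\ge0$ has eigenvalues $\gamma_1\ge\dots\ge\gamma_q$.

The matrix $n!\,\Pi_\lambda$ is an integer combination of permutations, so $\Pi_\lambda$ acts on $\RR^\cT$. Let $D_\lambda$ be its rank there. By transitivity, its diagonal entries on $\cT$ equal $D_\lambda/N$. By Young's rule, $D_\lambda>0$ only if $\lambda/n$ majorizes $P_n$. For $k\le q$ and $t\ge1$, define
\begin{equation}
\cE^k_t=\bigoplus_{\lambda\in Y_n^k:\ h_\lambda\le t}\Pi_\lambda\RR^\cT .
\end{equation}
This space contains $u$ and has dimension at most $\omega t$.

The sign representation of $S_{k+1}$ occurs in $\mathcal V_\lambda$ exactly when $\lambda$ has more than $k$ rows. Hence $\bigoplus_{\lambda\notin Y_n^k}\Pi_\lambda\RR^\cT$ is spanned by the vectors
\begin{equation}
\sum_{g\in S_I}\mathrm{sgn}(g)\,e_{g(\bx)},\qquad \bx\in\cT,\quad I\subseteq\{1,\dots,n\},\quad |I|=k+1.\label{eq:antisym}
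\end{equation}

A \emph{shell} $\cT_S(\by)$ is the set of $\bx\in\cT$ whose joint type with a given string $\by$ is $S/n$. In this language, Murphy's semistandard basis theorem~\cite[Theorem 4.9]{Mat} reads as follows. \emph{The group $\ZZ^\cT$ has a basis consisting of indicator functions of shells, in which exactly $D_\lambda$ members have $\by$ of type $\lambda/n$, for each $\lambda$.}

\subsection{Entropic and arithmetic quantities}
For $\alpha\in[1,2]$, put $s=(\alpha-1)/\alpha$. The sandwiched Augustin information of $(P,W)$ satisfies
\begin{equation}
s\breve I_\alpha=\inf_\sigma\sum_xP(x)\log\bigl\|\sigma^{-s/2}W(x)\sigma^{-s/2}\bigr\|_\alpha,\label{eq:aug}
\end{equation}
where $\sigma$ ranges over full-rank states. Let
\[
G_\sigma(x,x')=\tr[W(x)\sigma^{-1/2}W(x')\sigma^{-1/2}].
\]
This is the Gram matrix of the operators $\sigma^{-1/4}W(x)\sigma^{-1/4}$. Its rank is $\operatorname{rk}W\coloneqq\dim\operatorname{span}\{W(x)\}_x$. For $\rho\ge1$, define
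\begin{equation}
J_\rho=\inf_{\sigma,Q}\Bigl\{\rho\log\tr\bigl[(Q^{1/2}G_\sigma Q^{1/2})^{1/\rho}\bigr]+D(P\|Q)\Bigr\},\label{eq:J}
\end{equation}
where $Q$ is a distribution of full support on $\cX$, viewed as a diagonal matrix.

For a distribution $Q$ and $\theta>0$, let
\begin{equation}
c_Q(\theta)=\lfloor1/\theta\rfloor-\sum_i\lfloor Q(i)/\theta\rfloor .
\end{equation}
If $Q$ lives on $k$ points, then $0\le c_Q\le k-1$. Since $\int_\epsilon^\infty\lfloor a/\theta\rfloor d\theta=a\log(a/\epsilon)+\mathrm{const}\cdot a+o(1)$ as $\epsilon\to0$, we have Chebyshev's identity $\int_0^1c_Q=H(Q)$. Define
\begin{equation}
A_k(r)=\int_0^1\min\Bigl\{c_P(\theta),\max_Qc_Q(\theta)\Bigr\}d\theta,\qquad
A_k^*=\int_0^1\min\{c_P(\theta),k-1\}\,d\theta,
\end{equation}
where the maximum is over $Q$ on $k$ points with $H(Q)\le r$. From $c_P\le\lfloor1/\theta\rfloor$ we get
\begin{equation}
A_k(r)\le A_k^*\le\min\Bigl\{H(P),\ 1+\frac12+\dots+\frac1{k-1}\Bigr\}.\label{eq:harm}
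\end{equation}
If $1/\theta\notin\ZZ$, then $c_Q(\theta)=0$ for $Q$ near a point mass. Thus $A_k(r)\to0$ as $r\to0$.

By Legendre's formula, a prime $p>\sqrt n$ divides $|\cT_Q|$ exactly $c_Q(p/n)$ times, and the smaller primes contribute at most $q\sqrt n\log n$ to $\log N$. Let $\phi\ge0$ be a step function on every interval $[\epsilon,1]$. On such an interval, $c_{P_n}$ eventually equals $c_P$ outside arbitrarily small neighborhoods of finitely many points. The prime number theorem therefore gives
\begin{equation}
\frac1n\sum_{\sqrt n<p\le n}\min\{c_{P_n}(p/n),\phi(p/n)\}\log p\ \longrightarrow\ \int_0^1\min\{c_P,\phi\}\,d\theta.\label{eq:pnt}
\end{equation}

\begin{lemma}\label{lem:div}
Let $L(k,t)=\gcd\bigl(N,\operatorname{lcm}\{|\cT_{\lambda/n}|:\lambda\in Y_n^k,\ h_\lambda\le t\}\bigr)$. If $L(k,t)$ divides $M$, then $Mu\in\ZZ^\cT+(\cE_t^k)^\perp$. Moreover, $\log L(k,e^{nr})\le nA_k(r)+o(n)$.
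\end{lemma}
\begin{proof}
The indicator of a shell with $\by$ of type $\lambda/n$ is the image of $e_\by$ under an intertwiner from $\RR^{\cT_{\lambda/n}}$. By Young's rule it involves only diagrams that majorize $\lambda$, and these have no more rows and no larger entropy. So the members $f$ of Murphy's basis with $\lambda\in Y_n^k$ and $h_\lambda\le t$ lie in $\cE^k_t$. By counting, they span it.

For such an $f$, the mean $\EE_uf$ is the probability that a uniform pair in $\cT\times\cT_{\lambda/n}$ has a given joint type. Fixing either string shows that it is a multiple of both $1/N$ and $1/|\cT_{\lambda/n}|$. Hence $\langle Mu,f\rangle\in\ZZ$. As these $f$ are part of a basis of $\ZZ^\cT$, some integer vector has the same inner products with them as $Mu$.

For the second claim, use Eq.~\eqref{eq:pnt} with $\phi=\max_Qc_Q$. This function is bounded, integer valued, and nondecreasing on each interval $(\frac1{j+1},\frac1j]$, so it is a step function as required.
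\end{proof}

\subsection{Lattices}
For a lattice $\Lambda\subseteq\ZZ^\cT$, let $\det\Lambda$ be its covolume in its span, with $\det\{0\}=1$. For $K\ge1$, put $\psi_K(\Lambda)=K^{-\operatorname{rk}\Lambda}\det\Lambda$. We call $\Lambda$ \emph{$K$-fine} if $\psi_K(\Lambda)\le\psi_K(\Lambda')$ for every sublattice $\Lambda'\subseteq\Lambda$. This property persists when $K$ increases. It comes from the Stuhler--Grayson theory of the canonical filtration~\cite{Gra}, which rests on the inequality
\begin{equation}
\det(\Lambda_1+\Lambda_2)\det(\Lambda_1\cap\Lambda_2)\le\det\Lambda_1\det\Lambda_2.\label{eq:submod}
\end{equation}

We use the reverse Minkowski theorem~\cite{RSD} in the following form. \emph{There is an absolute constant $C_0$ such that, if every sublattice of a Euclidean lattice $\Sigma$ of rank at most $N$ has determinant at least one, then $\sum_{y\in\Sigma}\exp[-\pi C_0^2\log^2(2N)\|y\|^2]\le3/2$.}

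\begin{lemma}\label{lem:lattice}
(i) A sum of $K$-fine lattices is $K$-fine.
(ii) If $\Lambda$ is $K$-fine, then $\Lambda\cap e_\bx^\perp$ is $K^2$-fine.
(iii) Let $K$ depend only on $q$, let $\Lambda$ be $K$-fine, and let $w\in\operatorname{span}\Lambda$. For any $a_1,\dots,a_{2N}\in\RR^\cT$, there is $z\in\Lambda$ with $|\langle z-w,a_i\rangle|\le n^3\|a_i\|$ for all $i$.
\end{lemma}
\begin{proof}
(i) Lattices are finitely generated, so two summands $\Lambda_1,\Lambda_2$ suffice. For $\Lambda'\subseteq\Lambda_1+\Lambda_2$, Eq.~\eqref{eq:submod} gives
\[
\psi_K(\Lambda'+\Lambda_1)\le\psi_K(\Lambda')\,\psi_K(\Lambda_1)/\psi_K(\Lambda'\cap\Lambda_1)\le\psi_K(\Lambda').
\]
Now add $\Lambda_2$ in the same way.

(ii) Assume $\Lambda_0=\Lambda\cap e_\bx^\perp\ne\Lambda$. A generator of $\Lambda/\Lambda_0\cong\ZZ$ has distance at least one from $e_\bx^\perp$, so $\det\Lambda_0\le\det\Lambda$. If $\Lambda'$ has corank $j\ge1$ in $\Lambda_0$, then $\det\Lambda_0\le K^{j+1}\det\Lambda'\le K^{2j}\det\Lambda'$. The case $j=0$ is trivial.

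(iii) For a primitive sublattice $\Sigma$ of the dual $\Lambda^*$, we have $\det\Sigma=\det(\Lambda\cap\Sigma^\perp)/\det\Lambda\ge K^{-\operatorname{rk}\Sigma}$. So the reverse Minkowski theorem applies to $K\Lambda^*$. The rest is the usual smoothing argument~\cite{MR}. Put $\varsigma=KC_0\log(2N)$ and $g(v)=\sum_{z\in\Lambda}e^{-\pi\|z-v\|^2/\varsigma^2}$. By Poisson summation, the values of $g$ on $\operatorname{span}\Lambda$ differ by a factor of at most $3$. Draw $z\in\Lambda$ with probability $e^{-\pi\|z-w\|^2/\varsigma^2}/g(w)$. For a unit vector $a$ with projection $a'$ onto $\operatorname{span}\Lambda$,
\[
\EE\,e^{2\pi\langle z-w,a\rangle/\varsigma}=e^{\pi\|a'\|^2}g(w+\varsigma a')/g(w)\le3e^\pi .
\]
Summing over the vectors $\pm a_i/\|a_i\|$ shows that some $z$ satisfies $|\langle z-w,a_i\rangle|\le\frac{\varsigma}{2\pi}\log(12e^\pi N)\|a_i\|=O(n^2)\|a_i\|$ for all $i$.
\end{proof}

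\section{Improved error exponent for universal resolvability coding}\label{sec:exponent}
For $0<r\le R$, define
\begin{equation}
E_{\rm ex}(R,r)=\sup_{\rho\ge1}\frac12\Bigl[\min\{\rho,2\}R+\max\{\rho-2,0\}r-J_\rho\Bigr].
\end{equation}
For $r=R$ this is $\sup_{\rho\ge1}\frac12(\rho R-J_\rho)$, which has the shape of Gallager's expurgated bound~\cite{Gal}.

\begin{theorem}[Universal expurgated exponent]\label{thm:main}
Let $2\le k\le q$ and $0<r\le R$ satisfy $A_k(r)\le R$. There is a sequence of codebooks $\cM_n$ in $\cT_{P_n}$ of rate $R$, depending only on $\{P_n\}$, $k$, $r$, and $R$, whose exponent is at least $E_{\rm rc}(R)$ for every c-q channel, and such that
\begin{equation}
\liminf_{n\to\infty}-\frac1n\log\Delta(\cM_n,W)\ge\max\{E_{\rm rc}(R),E_{\rm ex}(R,r)\}\label{eq:main}
\end{equation}
whenever $\operatorname{rk}W\le k$. In particular, for $k=q$, Eq.~\eqref{eq:main} holds for every c-q channel.
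\end{theorem}

Every $R>0$ is covered, because $A_k(r)\le R$ for small $r$. The proof uses a codebook only through the numbers
\begin{equation}
\beta_\lambda=\frac N{d_\lambda}\|\Pi_\lambda\nu\|^2,\qquad\lambda\in Y_n^q .
\end{equation}
A random codebook of size $T$ has $\EE\beta_\lambda\lesssim1/T$. We require more when $h_\lambda<T$.

\begin{definition}[Graded design]
A codebook in $\cT$ is a $(k,t,T,\delta)$-graded design if
\begin{enumerate}
\item $\beta_\lambda=0$ for all $\lambda\in Y_n^k$ with $h_\lambda\le t$, and
\item $\beta_\lambda\le e^\delta\,T^{-2}\min\{\max\{h_\lambda,t\},T\}$ for all $\lambda\in Y_n^q$.
\end{enumerate}
\end{definition}

The next lemma is proved in Sec.~\ref{sec:construction}.

\begin{lemma}\label{lem:exist}
Let $t\ge1$, $t'=4n^4\omega^2t$, and $t'\le T\le e^{O(n)}$. Every multiple $M\ge n^9\omega T$ of $L(k,t')$ is the size of a $(k,t,T,O(\log n))$-graded design.
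\end{lemma}

The link between $\beta_\lambda$ and a channel is the following inequality.

\begin{lemma}\label{lem:kernel}
If a matrix $\mathsf C\ge0$ on $\mathbb C^\cT$ commutes with $S_n$, then $\langle\nu,\mathsf C\nu\rangle\le N^{-1}\sum_\lambda\beta_\lambda\tr[\mathsf C\Pi_\lambda]$.
\end{lemma}
\begin{proof}
The matrix $\mathsf C$ commutes with $\Pi_\lambda$. By Schur's lemma, each nonzero eigenvalue of $\mathsf C\Pi_\lambda$ has multiplicity at least $d_\lambda$. Thus $\|\mathsf C\Pi_\lambda\|\le\tr[\mathsf C\Pi_\lambda]/d_\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:exist} with $t'=e^{nr}$, $T=e^{nR}$, and the least allowed $M$. The rate is $R$ by Lemma~\ref{lem:div} and $A_k(r)\le R$. Fix $W$ and a full-rank state $\sigma$.

\noindent{\bf Step 1:} We first obtain $E_{\rm rc}$. This is the interpolation argument of Refs.~\cite{CG,MHH}, with Lemma~\ref{lem:kernel} replacing the spectral gap. Fix $\bx_0\in\cT$. For an operator $\eta$ on the $n$-fold output space, let $\eta_\bx$ be the average of its conjugates by the permutations that send $\bx_0$ to $\bx$. Put $\Theta(\eta)=\sum_\bx\nu(\bx)\eta_\bx$. Clearly $\|\Theta\|_{1\to1}\le2$.

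The Gram matrix of the $\eta_\bx$ commutes with $S_n$ and has trace at most $N\|\eta\|_2^2$. Lemma~\ref{lem:kernel} then gives $\|\Theta\|_{2\to2}^2\le\max_\lambda\beta_\lambda\lesssim1/T$. By the Riesz--Thorin theorem for Schatten classes, $\|\Theta\|_{\alpha\to\alpha}\lesssim T^{-s}$ for $\alpha\in[1,2]$. Take $\eta=(\sigma^{\otimes n})^{-s/2}W^{\otimes n}(\bx_0)(\sigma^{\otimes n})^{-s/2}$. H\"older's inequality yields
\begin{equation}
\Delta\le\|\Theta(\eta)\|_\alpha\lesssim e^{-nsR}\prod_x\bigl\|\sigma^{-s/2}W(x)\sigma^{-s/2}\bigr\|_\alpha^{nP_n(x)}.\label{eq:holder}
\end{equation}
Letting $n\to\infty$ and optimizing over $\sigma$ and $\alpha$ gives $E_{\rm rc}(R)$.

\noindent{\bf Step 2:} Fix $Q$, and let $\gamma_1\ge\dots\ge\gamma_q$ be the eigenvalues of $\Gamma=Q^{1/2}G_\sigma Q^{1/2}$. We show that
\begin{equation}
\Delta^2\le\omega^2e^{nD(P_n\|Q)}\sum_\lambda\beta_\lambda h_\lambda\prod_i\gamma_i^{\lambda_i}.\label{eq:spectral}
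\end{equation}
The first inequality in Eq.~\eqref{eq:holder} at $\alpha=2$ reads $\Delta^2\le\langle\nu,\mathsf C\nu\rangle$, where $\mathsf C$ is the $\cT\times\cT$ block of $G_\sigma^{\otimes n}$. The same block of $\Gamma^{\otimes n}$ is $Q^n(\bx_0)\mathsf C$. Since $\Gamma^{\otimes n}\Pi_\lambda\ge0$, it follows that $Q^n(\bx_0)\tr[\mathsf C\Pi_\lambda]\le\tr[\Gamma^{\otimes n}\Pi_\lambda]$. Also $NQ^n(\bx_0)\ge e^{-nD(P_n\|Q)}/\omega$. Lemma~\ref{lem:kernel} and Eq.~\eqref{eq:schur} now give Eq.~\eqref{eq:spectral}.

\noindent{\bf Step 3:} We finally obtain $E_{\rm ex}$. If $\operatorname{rk}W\le k$, then $\gamma_i=0$ for $i>k$. So only diagrams $\lambda\in Y_n^k$ with $h_\lambda>t$ contribute to Eq.~\eqref{eq:spectral}. For these,
\[
\beta_\lambda\lesssim\min\Bigl\{\frac1T,\frac{h_\lambda}{T^2}\Bigr\}\le h_\lambda^{\rho-1}\times
\begin{cases}T^{-\rho}&1\le\rho\le2,\\ T^{-2}\,t^{2-\rho}&\rho\ge2.\end{cases}
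\]
Nonnegativity of relative entropy gives $h_\lambda^\rho\prod_i\gamma_i^{\lambda_i}\le(\sum_i\gamma_i^{1/\rho})^{n\rho}$. There are at most $\omega$ diagrams, and $t=e^{nr-o(n)}$. Inserting these bounds in Eq.~\eqref{eq:spectral} and optimizing over $\sigma$, $Q$, and $\rho$ completes the proof.
\end{proof}

We next compare the two exponents. Note that $E_{\rm rc}(R)\le R/2$ always. If the states $W(x)$ are mutually orthogonal, the mutual information is $H(P)$ and no smaller rate is achievable. In every other case there is a gain below $H(P)$.

\begin{corollary}\label{cor:strict}
(i) If the states $W(x)$ are not mutually orthogonal, there is $R_W<H(P)$ such that $E_{\rm ex}(R,r)>E_{\rm rc}(R)$ for all $R>R_W$ and all $0<r\le R$.
(ii) For fixed $0<r\le R$, we have $E_{\rm ex}(R,r)\to\infty$ as all the $W(x)$ approach one full-rank state.
\end{corollary}
\begin{proof}
For (ii), take $\sigma$ to be the limit state and $Q=P$. Then $\Gamma$ tends to a rank-one projection, so $\limsup J_\rho\le0$ for each $\rho$.

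For (i), restrict the output space to the joint support of the $W(x)$. This leaves $\breve I_\alpha$ unchanged and cannot decrease $J_\rho$.

\noindent{\bf Step 1:} We show that
\begin{equation}
E_{\rm rc}(R)\le\tfrac12\bigl(\max\{R,H(P)\}-\breve I_2\bigr).\label{eq:rcupper}
\end{equation}
Given $\alpha$ and $\sigma$, write $W(x)=a_x\sigma^{s/2}\tau_x^{1-s}\sigma^{s/2}$, where $\tau_x$ is a state and $a_x$ is the norm in Eq.~\eqref{eq:aug}. Put $\tau=\sum_xP(x)\tau_x$ and $\epsilon=\frac12-s$. Operator monotonicity gives $\tau_x^\epsilon\le P(x)^{-\epsilon}\tau^\epsilon$, and therefore
\[
\|\tau^{-\epsilon/2}\tau_x^{1-s}\tau^{-\epsilon/2}\|_2\le\|\tau^{-\epsilon/2}\tau_x^{\epsilon/2}\|_\infty^2\,\|\tau_x^{1/2}\|_2\le P(x)^{-\epsilon}.
\]
By H\"older's inequality, $\|\sigma^{s/2}\tau^{\epsilon/2}\|_4\le1$. So $\sigma^{s/2}\tau^{\epsilon/2}=\sigma_1^{1/4}U$ with $U$ unitary, $\sigma_1>0$, and $\tr\sigma_1\le1$. It follows that $\|\sigma_1^{-1/4}W(x)\sigma_1^{-1/4}\|_2\le a_xP(x)^{-\epsilon}$. Hence $\frac12\breve I_2\le s\breve I_\alpha+\epsilon H(P)$, which implies Eq.~\eqref{eq:rcupper}.

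\noindent{\bf Step 2:} We bound $E_{\rm ex}$ from below. The function $\sum_xP(x)\log G_\sigma(x,x)$ diverges at singular states, so it attains its minimum $\breve I_2$ at a full-rank $\sigma$. In the variable $Z=\sigma^{-1/2}$, constrained by $\tr Z^{-2}=1$, the Lagrange condition is $\sum_xP(x)W(x)ZW(x)/G_\sigma(x,x)\propto Z^{-3}$. With $\widetilde W_x=\sigma^{-1/4}W(x)\sigma^{-1/4}$, this is the known fixed-point equation~\cite{MO}
\[
\sigma=\sum_xP(x)\widetilde W_x^2/\tr\widetilde W_x^2 .
\]
If $G_\sigma$ were diagonal, the $\widetilde W_x$ would have orthogonal supports, each invariant under $\sigma$, and the $W(x)$ would be orthogonal. So $G_\sigma$ is not diagonal.

Choose $Q(x)\propto P(x)/G_\sigma(x,x)$. Then $\Gamma/\tr\Gamma$ is a non-diagonal state with diagonal $P$, and its entropy is strictly below $H(P)$. Its R\'enyi entropy $H'$ of order $1/\rho$ is therefore below $H(P)$ for some $\rho\in(1,2]$. Substitution in Eq.~\eqref{eq:J} gives $J_\rho\le\breve I_2+(\rho-1)H'$. Comparing with Eq.~\eqref{eq:rcupper}, we may take $R_W=[H(P)+(\rho-1)H']/\rho$.
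\end{proof}

\begin{remark}
For $P=(\frac12,\frac12)$, one may take $r=R$ at every rate $R\le\log2$. Write $R=h(\tau)$, with $h$ the binary entropy and $\tau\le\frac12$. On $(\frac1{j+1},\frac1j]$, the integrand of $A_2(R)$ vanishes unless $j$ is odd and $j\theta>1-\tau$. Hence
\[
A_2(R)\le\sum_{j\ \rm odd}\frac1j\min\Bigl\{\tau,\frac1{j+1}\Bigr\}.
\]
This sum is linear between the points $\tau=1/(2m)$ and $h$ is concave, so it suffices to compare them at these points. For $m=1$ both equal $\log2$. For $m\ge2$ the sum is at most $\tau(\frac32+\frac12\log m)\le\tau(\log(2m)+1-\tau)\le h(\tau)$.

For the binary symmetric channel with crossover probability $(1-\chi)/2$, where $0<\chi<1$, uniform $\sigma$ and $Q$ give $J_\rho\le\rho\log(1+\chi^{2/\rho})$. Choosing $\chi^{2/\rho}=\tau/(1-\tau)$ gives $E_{\rm ex}(R,R)\ge\tau\log(1/\chi)$ whenever $\chi^2/(1+\chi^2)\le\tau<\frac12$. At $\chi=0.1$ and $R=0.6$ this exceeds $0.66$, while $E_{\rm rc}<0.3$.
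\end{remark}

\section{Construction of graded designs}\label{sec:construction}
To prove Lemma~\ref{lem:exist}, we put real weights on random strings so that the design constraints hold, and then round the weights to integers. A \emph{sample} $Y$ of size $m$ consists of independent uniform strings $\by_1,\dots,\by_m\in\cT$. We also write $Y$ for the set of its values. The first lemma is a discretization estimate of a familiar kind~\cite{Tal,LT}.

\begin{lemma}\label{lem:sample}
A sample of size $m\ge n^5\omega t$ satisfies the following with probability $1-O(n^{-2})$. For all $f\in\cE^q_t$, $\lambda\in Y_n^q$, and $a\in\RR^m$,
\begin{gather}
\Bigl|\frac1m\sum_if(\by_i)-\EE_uf\Bigr|\le\frac{\EE_u|f|}8,\qquad
\Bigl|\frac1m\sum_i|f(\by_i)|-\EE_u|f|\Bigr|\le\frac{\EE_u|f|}8,\label{eq:MZ}\\
\Bigl\|\Pi_\lambda\sum_ia_ie_{\by_i}\Bigr\|^2\le\frac{n^2(m+D_\lambda)}N\|a\|^2.\label{eq:gram}
\end{gather}
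\end{lemma}
\begin{proof}
Let $D=\dim\cE_t^q$, and let $\kappa$ be $N$ times the projection onto $\cE^q_t$. Then $f(\by)=\EE_u[f\kappa(\cdot,\by)]$, $|\kappa|\le D$, and $\EE_u\kappa(\bx,\cdot)^2=D$. Take the supremum of either left-hand side in Eq.~\eqref{eq:MZ} over $\EE_u|f|\le1$. By symmetrization and the contraction principle~\cite{LT}, its expectation is at most
\[
\frac4m\EE\sup_f\Bigl|\sum_i\varepsilon_if(\by_i)\Bigr|\le\frac4m\EE\max_\bx\Bigl|\sum_i\varepsilon_i\kappa(\bx,\by_i)\Bigr|,
\]
where the $\varepsilon_i$ are independent signs. By Bernstein's inequality this is $O(\sqrt{Dn/m}+Dn/m)=O(n^{-2})$. Markov's inequality gives Eq.~\eqref{eq:MZ}.

For Eq.~\eqref{eq:gram}, we must bound the norm of $\sum_i\Pi_\lambda e_{\by_i}e_{\by_i}^{\mathsf T}\Pi_\lambda$. The summands are positive with norm $D_\lambda/N$, and the sum has mean $m\Pi_\lambda/N$. By the matrix Chernoff bound~\cite{Tro}, the norm exceeds $n^2(m+D_\lambda)/N$ with probability at most $N(e/n^2)^{n^2}$. A union bound over $\lambda$ finishes the proof.
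\end{proof}

\begin{lemma}\label{lem:depend}
Let ``$\bx$ depends on $Z$'' be an $S_n$-invariant relation between points and subsets of $\cT$ that is monotone in $Z$ and holds when $\bx\in Z$. Suppose every $Z$ with more than $b$ points contains an $\bx$ that depends on $Z\setminus\{\bx\}$. Then, with probability at least $1-N2^{-n^2}$, every point depends on a sample of size $2n^2b$.
\end{lemma}
\begin{proof}
Among any $2b+1$ points, at most $b$ fail to depend on the others. By exchangeability, a uniform point fails to depend on a sample of size $2b$ with probability below $1/2$. By transitivity, the same is true of each fixed point. Take $n^2$ independent samples and a union bound.
\end{proof}

The next lemma rounds weights while preserving the constraints exactly.

\begin{lemma}\label{lem:round}
Let $t'=4n^4\omega^2t$, $\cE=\cE^k_t$, and $\cE'=\cE^k_{t'}$. A sample $Y$ of size $m\ge n^5\omega t'$ satisfies the following with probability $1-o(1)$. For every $w\in\RR^Y\cap(\ZZ^\cT+\cE'^\perp)$, there is $z\in\ZZ^Y$ such that $\xi=z-w$ obeys
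\begin{equation}
\xi\perp\cE,\qquad\|\xi\|_\infty\le n^3,\qquad\|\Pi_\lambda\xi\|^2\le n^6mD_\lambda/N\quad\text{for all }\lambda.\label{eq:round}
\end{equation}
\end{lemma}
\begin{proof}
Put $D=\dim\cE$ and $D'=\dim\cE'$. For $Z\subseteq\cT$, let $\cF_K(Z)$ be the real span of the $K$-fine sublattices of $\ZZ^Z\cap\cE^\perp$. It grows with $K$ and $Z$. By Lemma~\ref{lem:lattice}, it is the span of a single $K$-fine lattice, and
\begin{equation}
\cF_K(Z\cup\{\bx\})\cap\RR^Z\subseteq\cF_{K^2}(Z).\label{eq:slice}
\end{equation}
Steps 1--3 show that, with probability $1-o(1)$,
\begin{equation}
\RR^Y\cap\cE'^\perp\subseteq\cF_K(Y),\qquad K=(q!)^{2^{q!}}.\label{eq:goal}
\end{equation}
Step 4 deduces the lemma from this.

\noindent{\bf Step 1:} We express every point through small blocks of the sample. The space $\cE$ is spanned by integer vectors of norm at most $n!$, namely the columns of $n!$ times its projection. The integer points of a rational subspace of $\RR^Z$ and those of its orthogonal complement form lattices of equal determinant. Applying this to the restriction of $\cE$ to $Z$, we find that $\ZZ^Z\cap\cE^\perp$ has determinant at most $(n!)^D$ and rank at least $|Z|-D$.

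If $|Z|>n^2D$, this lattice therefore has $\psi_2<1$. A sublattice minimizing $\psi_2$ exists because squared determinants are integers, and it is nonzero and $2$-fine. Thus $\cF_2(Z)\ne0$. Consequently Lemma~\ref{lem:depend} applies, with $b=n^2D$, to the relation $e_\bx\in\RR^Z+\cF_2(Z\cup\{\bx\})$.

Take $n^2$ disjoint blocks $Y^{(i)}$ of the sample, each of size $2n^4D$. With probability $1-o(1)$, every point depends on every block. Define a linear map $\Phi_i:\RR^\cT\to\RR^{Y^{(i)}}$ by letting $\Phi_ie_\bx$ be the vector of least norm with
\begin{equation}
e_\bx-\Phi_ie_\bx\in\cF_2(Y^{(i)}\cup\{\bx\}).\label{eq:Phi}
\end{equation}
If some point does not depend on block $i$, set $\Phi_i=0$.

\noindent{\bf Step 2:} We show that, with probability $1-o(1)$,
\begin{equation}
\bigcap_i\operatorname{ran}\Phi_i^{\mathsf T}\subseteq\cE^q_{t'}.\label{eq:intersect}
\end{equation}
Let $U_i$ be the image of $\operatorname{ran}\Phi_i^{\mathsf T}$ under the projection onto $(\cE^q_{t'})^\perp$, and let $\mathsf P_{U_i}$ project onto $U_i$. The $U_i$ are independent, and their law is $S_n$-invariant. So $\EE\mathsf P_{U_i}$ commutes with $S_n$, and each of its nonzero eigenvalues has multiplicity at least $t'/\omega$. Its trace is at most $2n^4\omega t$, so its norm is at most $1/2$. For a fixed subspace $V$, it follows that
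\[
\EE\dim(V\cap U_i)\le\EE\tr[\mathsf P_V\mathsf P_{U_i}]\le\tfrac12\dim V .
\]
Hence $\EE\dim\bigcap_iU_i\le N2^{-n^2}$, which proves Eq.~\eqref{eq:intersect}.

\noindent{\bf Step 3:} Let $f\in\RR^Y$ be orthogonal to $\cF_K(Y)$. We show that $\tilde f=\Phi_1^{\mathsf T}f$ lies in $\cE'$ and agrees with $f$ on $Y$. Taking orthogonal complements in $\RR^Y$ then gives Eq.~\eqref{eq:goal}.

For $\bx\in Y$, the vector in Eq.~\eqref{eq:Phi} lies in $\cF_2(Y)$, so $\tilde f(\bx)=f(\bx)$. For arbitrary $\bx$, Eqs.~\eqref{eq:Phi} and \eqref{eq:slice} give $\Phi_ie_\bx-\Phi_1e_\bx\in\cF_4(Y)$. Thus $\tilde f=\Phi_i^{\mathsf T}f$ for all $i$, and $\tilde f\in\cE^q_{t'}$ by Step 2. This settles the case $k=q$.

If $k<q$, let $a$ be one of the vectors in Eq.~\eqref{eq:antisym}. Its norm and the size of its support are at most $q!$, and $a\perp\cE$. So $\ZZ a$ is $q!$-fine, and
\[
\Phi_1a=a-\sum_\bx a(\bx)(e_\bx-\Phi_1e_\bx)\in\cF_{q!}(Y\cup\operatorname{supp}a)\cap\RR^Y .
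\]
At most $q!$ applications of Eq.~\eqref{eq:slice} give $\Phi_1a\in\cF_K(Y)$. Hence $\langle\tilde f,a\rangle=0$ for all such $a$, and $\tilde f\in\cE'$.

\noindent{\bf Step 4:} We move an integer solution onto $Y$ and round. Choose a basis of $\cE'$ consisting of integer vectors of norm at most $n!$. The inner products of a $0$-$1$ vector with this basis take at most $(2n!\sqrt N+1)^{D'}\le2^{n^2D'}$ values. So every $Z$ with $|Z|>n^2D'$ supports a nonzero $\{0,\pm1\}$-vector orthogonal to $\cE'$. Lemma~\ref{lem:depend}, applied to the relation $e_\bx\in\ZZ^Z+\cE'^\perp$, shows that $\ZZ^\cT\subseteq\ZZ^Y+\cE'^\perp$ with probability $1-o(1)$.

Given $w$ as in the statement, there is thus $z'\in\ZZ^Y$ with $w-z'\perp\cE'$. By Eq.~\eqref{eq:goal}, $w-z'\in\cF_K(Y)$. Apply Lemma~\ref{lem:lattice}(iii) to $w-z'$. As test vectors, use the $e_\bx$ and the restrictions to $Y$ of orthonormal bases of the spaces $\Pi_\lambda\RR^\cT$. For each $\lambda$, the squared norms of these restrictions sum to $|Y|D_\lambda/N$. Adding $z'$ to the resulting lattice point gives Eq.~\eqref{eq:round}.
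\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exist}]
Put $t_j=2^jt'$ and $m_j=2^j\lceil n^5\omega t'\rceil$ for $0\le j\le\ell$, where $\ell=O(n)$ is least with $t_\ell\ge T$. Fix samples $Y_j$ of size $m_j$ such that each satisfies Lemma~\ref{lem:sample} for $t_j$, and $Y_0$ also satisfies Lemma~\ref{lem:round}. Let $b=M/\sum_jm_j$. Since $T\le\sum_jm_j\le8n^5\omega T$, we have $2n^3\le b\le M/T$.

\noindent{\bf Step 1:} We choose weights for $j=\ell,\ell-1,\dots,0$, so that each level compensates the rounding error of the previous one. Put $\xi_{\ell+1}=0$. For $j<\ell$, suppose that $\xi_{j+1}\in\RR^{Y_{j+1}}$ is given with $\|\xi_{j+1}\|_\infty\le1$. Let $\by_i$ run through the sample $Y_j$. For $f\in\cE^q_{t_j}$, Eq.~\eqref{eq:MZ} gives
\[
\Bigl|\Bigl\langle bm_ju-b\sum_ie_{\by_i}-\xi_{j+1},\,f\Bigr\rangle\Bigr|\le\Bigl(\frac b8+\frac94\Bigr)m_j\EE_u|f|\le\frac b2\sum_i|f(\by_i)|.
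\]
By the Hahn--Banach theorem, there are $a_i\in[-\frac12,\frac12]$ such that $w_j=b\sum_i(1+a_i)e_{\by_i}$ satisfies
\begin{equation}
v_j\coloneqq w_j+\xi_{j+1}-bm_ju\ \perp\ \cE^q_{t_j}.\label{eq:vj}
\end{equation}
For $j\ge1$, put $z_j=\lfloor w_j\rfloor$ entrywise and $\xi_j=z_j-w_j$.

\noindent{\bf Step 2:} We round the last level exactly. Summing Eq.~\eqref{eq:vj} over $j$ gives $w_0=Mu-\sum_{j\ge1}z_j+\sum_jv_j$. By Lemma~\ref{lem:div}, this lies in $\ZZ^\cT+(\cE^k_{t'})^\perp$. Lemma~\ref{lem:round} supplies $z_0=w_0+\xi_0\in\ZZ^{Y_0}$, which is nonnegative because $w_0\ge b/2\ge n^3$ on $Y_0$. The vector $z=\sum_jz_j$ satisfies
\begin{equation}
z-Mu=\xi_0+\sum_jv_j\ \perp\ \cE^k_t .\label{eq:total}
\end{equation}
In particular its entries sum to $M$. Take them as the multiplicities of the codebook. Then Eq.~\eqref{eq:total} equals $M\nu$, and the first design condition holds.

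\noindent{\bf Step 3:} We check the second condition. We may assume $\lambda\ne(n)$, so that $\Pi_\lambda u=0$. If $t_j\ge h_\lambda$, then $\Pi_\lambda v_j=0$. Otherwise $m_j\lesssim\min\{h_\lambda,T\}$, and Eq.~\eqref{eq:gram} for $w_j$ and $\xi_{j+1}$ gives
\[
\|\Pi_\lambda v_j\|^2\lesssim b^2\min\{h_\lambda,T\}\,h_\lambda/N .
\]
By Eq.~\eqref{eq:round}, $\|\Pi_\lambda\xi_0\|^2\lesssim th_\lambda/N$. There are $O(n)$ terms in Eq.~\eqref{eq:total}, and $1\le b\le M/T$. Hence $\beta_\lambda\lesssim(\min\{h_\lambda,T\}+t)/T^2$, as required.
\end{proof}

\section{Zero-error universal resolvability coding}\label{sec:zero}
For a fixed output dimension, the rate at which the universal exponent becomes infinite can be found exactly. Below, ``almost every'' refers to Lebesgue measure on the convex set of channels of that dimension.

\begin{theorem}[Zero-error rate]\label{thm:zero}
Let $d\ge2$ and $k=\min\{d^2,q\}$, so that
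\begin{equation}
A_k^*=\int_0^1\min\Bigl\{d^2-1,\ \Bigl\lfloor\frac1\theta\Bigr\rfloor-\sum_x\Bigl\lfloor\frac{P(x)}\theta\Bigr\rfloor\Bigr\}\,d\theta .
\end{equation}
\begin{enumerate}
\item If $R\ge A_k^*$, there is a sequence of codebooks of rate $R$ such that, for all large $n$, $\Delta(\cM_n,W)=0$ for every channel of output dimension $d$.
\item If $R<A_k^*$, then for almost every channel of output dimension $d$ and all large $n$, every codebook in $\cX^n$ of size at most $e^{nR}$ has $\Delta>0$. Moreover, any fixed sequence of such codebooks has a finite exponent for almost every channel of output dimension $d$.
\end{enumerate}
\end{theorem}

By Eq.~\eqref{eq:harm}, the threshold is at most $11/6$ for $d=2$, whatever $\cX$ and $P$ are. Lemma~\ref{lem:exist} imposes two costs on the size, one from the number of constraints and one from divisibility. We first show that the second dominates here, and then that it cannot be avoided.

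\begin{lemma}\label{lem:dominate}
If a distribution $Q$ on $k$ points majorizes $P$, then $H(Q)\le A_k^*$.
\end{lemma}
\begin{proof}
{\bf Step 1:} We reduce the claim to
\begin{equation}
\int_0^1\min\{c_V,l-1\}\,d\theta\ge\log l\qquad\text{for distributions $V$ with }\max_iV(i)\le1/l.\label{eq:flat}
\end{equation}
Sort $P$ and $Q$ decreasingly. Let $j\in\{0,\dots,k-1\}$ be least with $P(j+1)\le w/l$, where $w=\sum_{i>j}P(i)$ and $l=k-j$. By minimality, the distribution $(P(1),\dots,P(j),w/l,\dots,w/l)$ on $k$ points is sorted. It is majorized by $Q$, because the partial sums of $Q$ are concave in the index. So $H(Q)\le H(P')+w\log l$, where $P'=(P(1),\dots,P(j),w)$.

With $V=(P(i)/w)_{i>j}$, we have $c_P(\theta)=c_{P'}(\theta)+c_V(\theta/w)$ and $c_{P'}\le j$. Thus
\[
\min\{c_P(\theta),k-1\}\ge c_{P'}(\theta)+\min\{c_V(\theta/w),l-1\}.
\]
Integration shows that Eq.~\eqref{eq:flat} implies the lemma.

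\noindent{\bf Step 2:} We bound the integrand in Eq.~\eqref{eq:flat} pointwise. Write $1/\theta=ml+y$ with an integer $m\ge0$ and $y\in[0,l)$. For the uniform distribution on $l$ points, the function $c$ equals $\lfloor y\rfloor$ and has integral $\log l$. We compare with it separately for each $m$. For $m=0$ the integrands agree, so let $m\ge1$.

We have $c_V=\lfloor F(y)\rfloor$, where $F(y)=\sum_i\{V(i)(ml+y)\}$ and braces denote fractional parts. Since $V(i)\le1/l$, the number $V(i)(ml+y)$ is an integer for at most one $y=y_i\in[0,l)$. Put $y_i=0$ if there is none. In both cases,
\[
\{V(i)(ml+y)\}\ge V(i)(y-y_i)+\mathbf 1[y<y_i].
\]
Relabel so that $y_1,\dots,y_l$ are the $l$ largest of the $y_i$, and let $\bar y$ be their mean. Then $\sum_iV(i)y_i\le\bar y$, so
\[
F(y)\ge F_0(y)\coloneqq y-\bar y+\sum_{i\le l}\mathbf 1[y<y_i]=\frac1l\sum_{i\le l}\bigl((y-y_i)\bmod l\bigr).
\]
As $F_0<l$, we conclude that $\min\{c_V,l-1\}\ge\lfloor F_0\rfloor$.

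\noindent{\bf Step 3:} We integrate against the Jacobian $g(y)=(ml+y)^{-2}$. Put $\Omega(a)=\int_0^ag$, and note that
\[
\lfloor F_0(y)\rfloor-\lfloor y\rfloor=\sum_{i\le l}\mathbf 1[y<y_i]-\lfloor\bar y\rfloor-\mathbf 1\bigl[\{y\}<\{\bar y\}\bigr].
\]
The last event has length $l\{\bar y\}$ and $g$ is decreasing. Therefore
\[
\int_0^l\bigl(\lfloor F_0\rfloor-\lfloor y\rfloor\bigr)g\,dy\ge\sum_{i\le l}\Omega(y_i)-\lfloor\bar y\rfloor\Omega(l)-\Omega(l\{\bar y\}).
\]
The right-hand side is nonnegative, because $\Omega$ is concave with $\Omega(0)=0$, and $(l,\dots,l,l\{\bar y\},0,\dots,0)$ with $\lfloor\bar y\rfloor$ entries $l$ majorizes $(y_1,\dots,y_l)$. This proves Eq.~\eqref{eq:flat}.
\end{proof}

Let $S$ be a $q\times k$ matrix of nonnegative integers with row sums $n_x=nP_n(x)$ and column sums $\mu_j$. If $\by$ has letter counts $\mu_j$, the mass of the shell $\cT_S(\by)$ under $u$ is
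\begin{equation}
u_S=\binom n{\mu_1,\dots,\mu_k}^{-1}\prod_x\binom{n_x}{S_{x1},\dots,S_{xk}}.\label{eq:uS}
\end{equation}

\begin{lemma}\label{lem:necessary}
If a positive integer $M$ satisfies $Mu_S\in\ZZ$ for all such $S$, then $\log M\ge nA_k^*-o(n)$.
\end{lemma}
\begin{proof}
Let $p\in(\sqrt n,n]$ be a prime that does not divide $(n+1)\cdots(n+k-1)$. Put
\[
a=n\bmod p,\qquad a_x=n_x\bmod p,\qquad c=c_{P_n}(p/n),\qquad c'=\min\{c,k-1\}.
\]
Then $\sum_xa_x=cp+a$ and $a\le p-k$. Thus $c'p+a\le k(p-1)$, and we can write $c'p+a=b_1+\dots+b_k$ with integers $0\le b_j<p$. Take a nonnegative integer matrix with row sums $a_x$ and column sums $b_1+(c-c')p,b_2,\dots,b_k$. Add $n_x-a_x$ to its entry $(x,1)$ for each $x$, and call the result $S$.

By Legendre's formula, $p$ does not divide the product over $x$ in Eq.~\eqref{eq:uS}, and it divides the other multinomial coefficient exactly $c'$ times. Hence $p^{c'}$ divides $M$. The logarithms of the excluded primes sum to $O(\log n)$. Equation~\eqref{eq:pnt} with $\phi=k-1$ now gives the claim.
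\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:zero}]
{\bf Step 1:} We prove achievability. Let $t=\max\{h_\lambda:\lambda\in Y_n^k,\ D_\lambda>0\}$. Young's rule, compactness, and Lemma~\ref{lem:dominate} give $\log t\le nA_k^*+o(n)$. Also, $L(k,t')$ divides $L(k,k^n)$, whose logarithm is at most $nA_k^*+o(n)$ by Lemma~\ref{lem:div}. Lemma~\ref{lem:exist} with $T=\max\{t',e^{nR}\}$ thus gives codebooks of rate $R$ with $\beta_\lambda=0$ for all $\lambda\in Y_n^k$. A channel of output dimension $d$ has $\operatorname{rk}W\le k$, so every term in Eq.~\eqref{eq:spectral} vanishes.

\noindent{\bf Step 2:} We exclude zero error for $R<A_k^*$. Let $B_1=I,B_2,\dots,B_{d^2}$ be a basis of the Hermitian matrices with $\|B_j\|_\infty\le1$, and put $w_{xj}=\tr[W(x)B_j]$. Then $w_{x1}=1$, and the other coordinates identify the channels with a convex body $\mathcal C\subset\RR^m$, where $m=q(d^2-1)$.

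Consider a codebook of size $M\le e^{nR}$. By Lemma~\ref{lem:necessary}, some $S$ has $Mu_S\notin\ZZ$. For a corresponding string $\by$, put
\[
f_n(w)=\tr\Bigl[(B_{y_1}\otimes\dots\otimes B_{y_n})\sum_\bx\nu(\bx)W^{\otimes n}(\bx)\Bigr]=\sum_\bx\nu(\bx)\prod_iw_{x_iy_i}.
\]
This is a polynomial of degree at most $n$ with rational coefficients, and $|f_n|\le\Delta$ on $\mathcal C$. The coefficient of $\prod_x\prod_{j=2}^kw_{xj}^{S_{xj}}$ lies in $M^{-1}\ZZ-u_S$, so its modulus is at least $1/(MN)$. In particular $f_n\neq0$. Hence $\Delta>0$ whenever the coordinates of $W$ are algebraically independent over $\mathbb Q$. This set of channels has full measure and does not depend on the codebook.

\noindent{\bf Step 3:} We exclude an infinite exponent. Suppose that, for a fixed sequence of codebooks, $\Delta^{1/n}\to0$ on a set of positive measure. By Egorov's theorem, the convergence is uniform on some $\mathcal C'\subseteq\mathcal C$ of positive measure. The Remez inequality of Brudnyi and Ganzburg~\cite{BG} states that
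\[
\sup_{\mathcal C}|f|\le\bigl(4m\operatorname{vol}\mathcal C/\operatorname{vol}\mathcal C'\bigr)^n\sup_{\mathcal C'}|f|
\]
for real polynomials of degree at most $n$. Thus $\sup_{\mathcal C}|f_n|^{1/n}\to0$. Since $\mathcal C$ contains a cube, the Chebyshev bound on coefficients, applied in each variable, shows that every coefficient of $f_n$ is at most $C^n\sup_{\mathcal C}|f_n|$ in modulus, with $C$ independent of $n$. This contradicts the lower bound $1/(MN)\ge(qe^R)^{-n}$ of Step 2.
\end{proof}

\section{Discussion}
The random-coding exponent is not the limit of universal c-q resolvability. The spectral-gap condition of Ref.~\cite{MHH} bounds all nontrivial representations by the same number, whereas a noisy channel mainly sees the small ones. Removing those raises the exponent. For a fixed output dimension it eliminates the error from the rate $A_k^*$ onward, and knowing a generic channel would not lower this rate.

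Several questions remain. We have not shown that the finite exponent in Theorem~\ref{thm:main} is optimal; our converse concerns only the rate at which the exponent becomes infinite. We also do not know how far the condition $A_k(r)\le R$ can be relaxed at lower rates. Finally, our existence proof is not an efficient algorithm and relies on repeated codewords. Explicit graded designs, and their combination with a universal decoder for private channel coding, are left open.

\end{document}
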